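# Optimal Drag Design for Purcell-type Swimmers at Small Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the displacement of Purcell's swimmer can be increased when the distribution of drag along the links is designed together with their lengths. We use planar Resistive Force Theory with a fixed ratio of normal to tangential drag, and small strokes about the straight shape. At leading order, the best three-link swimmer travels about 2.91 times as far as the optimal uniform swimmer of Giraldi, Martinon and Zoppello. It is a limiting design: a scallop with a paddle at each tip and a rudder at the hinge. No number of links does better if the joints share the same total actuation and are arranged symmetrically. Without symmetry, we prove that the factor is less than 3.5. Two explicit strokes show that a gain persists at finite amplitude.

## 1 Introduction

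A microscopic swimmer cannot rely on inertia, and the distance it covers in one cycle depends only on its geometry and on the sequence of its shapes. Purcell's three-link swimmer [1] is the standard model in which to study this dependence. Its dynamics under Resistive Force Theory (RFT) [2] was analyzed in [3], and its strokes and proportions were optimized numerically in [4].

Giraldi, Martinon and Zoppello [5] maximized the displacement under bounds on the joint angles and speeds. At small amplitude they obtained the link ratio $(\sqrt{10}-1)/3$, which improves on Purcell's proportions by about 60%. Wiezel and Or [6] computed the next order, and showed that the leading-order optimal design does not depend on the stroke. Energy-optimal strokes for $N$ equal links were found in [7]. In these works the drag per unit length is uniform. The recent model [8] adds a central sphere, whose size is fitted to a robot. To our knowledge, the distribution of drag has not been optimized, and no bound valid for all distributions is known.

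Here we determine how far the small-amplitude optimum of [5] can be improved at fixed total length, drag anisotropy and total actuation. The design coefficient, which equals $0.02147\ldots$ in [5], can be raised to $1/16$. We prove that $1/16$ is the maximum over all three-link swimmers, and over all swimmers with symmetrically arranged joints. For four or more links without symmetry we obtain the bound $3/40$, and the exact value remains open.

Section 2 describes the model. Section 3 sets up the control problem and expands the displacement uniformly over all designs. Section 4 gives the optimal design and proves the bounds. Section 5 compares it with the simulations of [5] at finite amplitude.

## 2 Modeling

**The swimmer.** The body is a planar chain of $n+1$ straight links of total length $c$. In Sections 2 to 4 we take $c$ as the unit of length. The joints have arc-length abscissas $0\le s_1\le\dots\le s_n\le1$ and angles $\beta_1,\dots,\beta_n$.

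We regard the body as the disjoint union of the closed links $0,\dots,n$, ordered from tail to head, and write $s$ for the abscissa of a point. A link may have length zero, in which case it still has an orientation. Let $H_i$ be the indicator function of the links $i,\dots,n$, and let $r_i=(s-s_i)_+$. The tangent angle is
$$\theta=\theta_0+\sum_i\beta_iH_i .$$

**Drag profile.** A *drag profile* is a probability measure $\rho$ on the body under which $s$ has positive variance. We denote the mean of $s$ by $\bar s$ and its variance by $\delta^2$. The fluid exerts the force $-\xi\,\mathbf f\,d\rho$, where
$$\mathbf f=\mathbf v+k\,v_\perp\mathbf e^\perp,\qquad v_\perp=\mathbf v\cdot\mathbf e^\perp,\qquad k=\frac{\eta-\xi}{\xi}>0 .$$
Here $\mathbf v$ is the velocity, $\mathbf e^\perp=(-\sin\theta,\cos\theta)$, and $\xi,\eta$ are the tangential and normal drag coefficients.

The total force and torque vanish, so the normalization of $\rho$ does not affect the motion. Lebesgue measure gives the model of [5]. An atom of $\rho$ idealizes a small paddle aligned with its link. As usual in RFT, hydrodynamic interactions are neglected.

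We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\rho)$. The orthogonal projection onto the complement of $\mathrm{span}(1,s)$ is denoted by $P$.

## 3 Small strokes

**Optimal control problem.** Two joints placed side by side act as one joint of double range. To compare different numbers of links, we therefore divide the actuation of the two joints of [5] among the $n$ joints. Let $\Delta x$ be the horizontal displacement of the center of drag $\int\mathbf x\,d\rho$ during $[0,T]$, with one link initially horizontal. We consider
$$
(OCP)\quad\begin{cases}
\sup\ \Delta x\quad\text{over } s_i,\ \rho,\ w_i,\ \beta_i(\cdot),\\
|\beta_i|\le w_ia,\quad |\dot\beta_i|\le w_ib,\quad \beta_i(0)=\beta_i(T),\\
w_i>0,\quad \sum_i w_i=2 .
\end{cases}
$$
In [5], $n=2$ and $w_1=w_2=1$, and the net motion is also required to be a horizontal translation. Our upper bounds hold without this requirement, and the strokes of Section 5 satisfy it exactly.

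Set $\mathcal A_{ij}=\oint\beta_j\,d\beta_i$. Let $\mathcal A^*$ be the supremum of $\mathcal A_{12}$ when $n=2$ and $w_1=w_2=1$. By scaling,
$$|\mathcal A_{ij}|\le w_iw_j\,\mathcal A^*.\tag{1}$$
We put $\varepsilon=a+bT$. *Small amplitude* means $\varepsilon\to0$ with $a/(bT)$ fixed, so that $\mathcal A^*$ is proportional to $\varepsilon^2$.

**Expansion of the displacement.** The leading term is known to be a combination of areas [5, 6, 7]. We need its coefficients for a general profile, with a remainder that is independent of the design.

**Proposition 1.** *For $\varepsilon\le1/2$, every admissible design and stroke satisfy*
$$\Delta x=k\sum_{i<j}K_{ij}\mathcal A_{ij}+O(\varepsilon^4),\qquad K_{ij}=\langle H_j,Pr_i\rangle-\langle H_i,Pr_j\rangle,\tag{2}$$
*where the implied constant depends only on $k$.*

*Proof.* We first bound the rotation. Force and torque balance say that $\mathbf v$ minimizes $\int(|\mathbf v|^2+kv_\perp^2)\,d\rho$ among velocity fields with the given joint speeds. Let $\mathbf v'$ be the field with these joint speeds in which a link containing the abscissa $\bar s$ is at rest. Since $|\mathbf v'|\le2b|s-\bar s|$, both $\|\mathbf v'\|$ and $\|\mathbf v\|$ are $O(b\delta)$.

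The field $\mathbf v-\mathbf v'$ is rigid, with some angular velocity $\Omega$. Link directions differ by at most $2a\le1$, so every chord is at least half as long as its arc. Hence $\|\mathbf v-\mathbf v'\|\ge|\Omega|\delta/2$, which gives $\Omega=O(b)$. Therefore $\dot\theta=O(b)$, $\mathbf v=O(b)$ and $\theta=O(\varepsilon)$ on the whole body.

Horizontal force balance reads
$$\int v_x\,d\rho=k\int v_\perp\sin\theta\,d\rho .\tag{3}$$
Together with $\partial_s\mathbf v=\dot\theta\,\mathbf e^\perp$, this gives
$$v_x=O(\varepsilon b),\qquad v_y=\sum_j\dot\beta_jr_j+(\text{affine in }s)+O(\varepsilon^2b).$$
It follows that $v_\perp=v_y+O(\varepsilon^2b)$, $f_x=O(\varepsilon b)$ and $f_y=(1+k)v_y+O(\varepsilon^2b)$.

The position relative to the point of abscissa $\bar s$ is $(s-\bar s)\,(1+O(\varepsilon^2),O(\varepsilon))$. Vertical force balance and torque balance about that point thus yield
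$$\langle v_y,1\rangle=O(\varepsilon^2b),\qquad\langle v_y,s-\bar s\rangle=O(\varepsilon^2b\delta).$$
So $\|v_y-Pv_y\|=O(\varepsilon^2b)$, and $v_\perp=\sum_j\dot\beta_jPr_j+O(\varepsilon^2b)$ in $L^2(\rho)$. By (3), the horizontal velocity of the center of drag is
$$k\sum_{i,j}\beta_i\dot\beta_j\langle H_i,Pr_j\rangle+O(\varepsilon^3b).$$
Integrating over the period gives (2). ∎

**A formula with three points.** For points $\sigma_1<\sigma_2<\sigma_3$ of the body with abscissas $z_1,z_2,z_3$, put $\ell_1=z_2-z_1$, $\ell_2=z_3-z_2$, $\ell=\ell_1+\ell_2$, and
$$Df=\ell_2f(\sigma_1)-\ell f(\sigma_2)+\ell_1f(\sigma_3).$$
This is the determinant of the values of $1,s,f$ at the three points. The determinant of the scalar products of $(1,s,f)$ with $(1,s,g)$ is $\delta^2\langle f,Pg\rangle$. Andréief's identity, the integral form of the Cauchy–Binet formula, therefore gives
$$\delta^2\langle f,Pg\rangle=\iiint Df\,Dg .\tag{4}$$
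Triple integrals are always taken over $\sigma_1<\sigma_2<\sigma_3$ with respect to $\rho^{\otimes3}$.

The pair $(DH_i,Dr_i)$ equals $\ell_2(-1,s_i-z_1)$ if joint $i$ lies between $\sigma_1$ and $\sigma_2$. It equals $\ell_1(1,z_3-s_i)$ if the joint lies between $\sigma_2$ and $\sigma_3$, and vanishes otherwise. For $i<j$ we get $\delta^2K_{ij}=\iiint\kappa_{ij}$, where
$$
\kappa_{ij}=\begin{cases}
\ell_2^2(s_j-s_i)&\text{both joints between }\sigma_1\text{ and }\sigma_2,\\
\ell_1^2(s_j-s_i)&\text{both joints between }\sigma_2\text{ and }\sigma_3,\\
\ell_1\ell_2(s_i-z_1+z_3-s_j)&\text{one joint in each interval},\\
0&\text{otherwise.}
\end{cases}\tag{5}
$$
In particular $K_{ij}\ge0$. By (1) and (2),
$$|\Delta x|\le k\,\Gamma\mathcal A^*+O(\varepsilon^4),\qquad\Gamma:=\sum_{i<j}w_iw_jK_{ij}.\tag{6}$$
For three links, the supremum of $\Delta x$ over strokes equals $k\Gamma\mathcal A^*+O(\varepsilon^4)$.

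## 4 Optimal swimmer design

**Uniform links.** For Lebesgue measure, integrating (5) gives
$$K_{12}=s_1(1-s_2)(s_2-s_1)(1-s_2+s_1s_2).$$
With equal arms $L$ and central link $L_2$, this is the coefficient $L^3L_2(3L+2L_2)$ of [5]. Its maximum is
$$\Gamma_{\rm unif}=\frac{72\sqrt{10}-225}{125}=0.02147\ldots$$

**The paddle design.** Take $n=2$, $w_1=w_2=1$ and $s_1=s_2=1/2$. Put drag $1/4$ at each tip and drag $1/2$ on the central link, which has length zero and acts as a rudder. Then $\delta^2=1/8$. Only one triple contributes, with mass $1/32$ and $\kappa_{12}=1/4$. Hence
$$\Gamma=\tfrac1{16}\approx2.91\,\Gamma_{\rm unif}.$$
The coefficient $K_{12}$ depends continuously on $s_1,s_2$ and on the moments of order at most two of $\rho$ on each link. So the value $1/16$ is approached by swimmers with positive link lengths and smooth positive drag densities.

We call the joints *symmetric* if $s_{n+1-i}=1-s_i$ and $w_{n+1-i}=w_i$ for all $i$. This places no condition on $\rho$.

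**Theorem 2.** *For every drag profile, and all weights with $\sum w_i=2$:*

1. *If $n=2$, then $\Gamma\le1/16$, with equality only for the paddle design.*
2. *For any $n$, if the joints are symmetric, then $\Gamma\le1/16$.*
3. *For any $n$ and any joints, $\Gamma\le3/40<3.5\,\Gamma_{\rm unif}$.*

*Consequently, for $\varepsilon\le1/2$, the value of $(OCP)$ restricted to either of the first two classes is $k\mathcal A^*/16+O(\varepsilon^4)$. Its unrestricted value is at most $3k\mathcal A^*/40+O(\varepsilon^4)$, uniformly in $n$.*

The last two assertions follow from items 1 to 3, from (6) and from the paddle design. We now prove the three items.

### 4.1 Three links

**An inequality for triples.** Let $\Lambda(\lambda)=\min(\lambda,2-\lambda)$. For $A,B\in[0,1]$,
$$\Lambda(A+B)\le\Big(\sqrt{A(1-B)}+\sqrt{B(1-A)}\Big)^2.\tag{7}$$
Indeed, if $A+B\le1$, expand the square and use $(1-A)(1-B)\ge AB$. Otherwise, replace $A,B$ by $1-A,1-B$.

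The next lemma uses the standard representation of distance on a circle by random half-circles (see [9]).

**Lemma 3.** *Let $\varphi$ be a nondecreasing function from the body to $[0,2]$. For a triple, put $A=\varphi(\sigma_2)-\varphi(\sigma_1)$, $B=\varphi(\sigma_3)-\varphi(\sigma_2)$ and $\Theta=\min(A,1)\min(B,1)$. Then*
$$\iiint\ell^2\,\Theta\le\delta^2/4 .$$

*Proof.* For $\omega\in(0,1)$, let $Z_\omega$ be the indicator of $\{\omega\le\varphi<\omega+1\}$. Then $\|PZ_\omega\|^2\le\|Z_\omega-\frac12\|^2=\frac14$. By (4), it suffices to show that
$$Q:=\ell^{-2}\int_0^1(DZ_\omega)^2\,d\omega\ \ge\ \Theta\qquad(\ell>0).$$
Two points whose values of $\varphi$ differ by $\lambda$ are separated by $Z_\omega$ with probability $\Lambda(\lambda)$. With $\alpha=\ell_1/\ell$ and $\bar\alpha=1-\alpha$, expanding the square gives
$$Q=\bar\alpha\Lambda(A)+\alpha\Lambda(B)-\alpha\bar\alpha\Lambda(A+B).$$
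If $A\ge1$, then $Q=B+\bar\alpha^2(2-A-B)\ge B$. The case $B\ge1$ is symmetric. If $A,B\le1$, then (7) and the Cauchy–Schwarz inequality give
$$\alpha\bar\alpha\Lambda(A+B)\le\bar\alpha A(1-B)+\alpha B(1-A),$$
so $Q\ge AB$. ∎

**The upper bound.** Let $n=2$ and $d=s_2-s_1$. Choose $\varphi=s$ on link 0, $\varphi=1$ on link 1, and $\varphi=1+s$ on link 2. We claim that
$$4\kappa_{12}\le\ell^2\Theta.\tag{8}$$
By (5), there are three types of triples to check.

- For points on links $(0,1,2)$, we have $\Theta=(1-z_1)z_3\ge\ell$ and $4\kappa_{12}=4\ell_1\ell_2(\ell-d)\le\ell^3$.
- For points on links $(0,2,2)$, we have $\Theta=\ell_2$ and $d\le\ell_1$. So $4\kappa_{12}\le4\ell_1\ell_2^2\le\ell^2\ell_2$.
- The type $(0,0,2)$ is symmetric to the previous one.

Lemma 3 now gives $K_{12}\le1/16$. Since $w_1w_2\le1$, we obtain $\Gamma\le1/16$.

**The case of equality.** If $\Gamma=1/16$, then $w_1=w_2=1$ and (8) is an equality almost everywhere. Moreover, for almost every $\omega$, the function $Z_\omega$ has mean $1/2$ and is uncorrelated with $s$. The condition on the mean reads
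$$\rho(\text{link }0,\ s\ge\omega)+\rho(\text{link }1)+\rho(\text{link }2,\ s<\omega)=\tfrac12 .$$
Thus the outer links carry drag only at their endpoints.

Suppose $d>0$. Taking $\omega\in(s_1,s_2)$ shows that link 1 has mass $1/2$, so the remaining drag lies at $s=0$ and $s=1$. Only triples of type $(0,1,2)$ with $\ell=1$ then contribute, and (8) is strict for them. Hence $d=0$.

Since $K_{12}>0$, there is drag at both tips and on link 1, and equality in (8) forces $s_1=1/2$. Drag at the inner end of an outer link would form, with the two tips, a triple with $\kappa_{12}=0<\ell^2\Theta$. So $\rho$ has exactly three atoms. The two conditions on $Z_\omega$ give the masses $1/4,1/2,1/4$. This proves item 1.

### 4.2 Any number of links, symmetric joints

**An integral representation.** Put $\mu_i=w_i/2$ and $u=\sum_i\mu_iH_i$, so that $u$ increases from 0 to 1 along the body. For an abscissa $\tau$ that is not a joint, let $u_\tau$ be the value of $u$ there. Define two functions on the body by
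$$h_\tau=\mathbf 1_{\{s>\tau\}},\qquad g_\tau=2(u-u_\tau)(1-|u-u_\tau|).$$
Let $\epsilon_i=2H_i-1$. Since $\int_0^1h_\tau\,d\tau=s$, we have $Pr_i=\frac12\int_0^1\epsilon_i(\tau)Ph_\tau\,d\tau$. Therefore
$$\Gamma=\int_0^1\Big\langle\sum_{i<j}\mu_i\mu_j\big[\epsilon_i(\tau)\epsilon_j-\epsilon_j(\tau)\epsilon_i\big],\,Ph_\tau\Big\rangle\,d\tau .$$
At a point $\sigma$, the square bracket vanishes unless exactly one of the two joints lies between $\tau$ and $\sigma$. It then equals $2$ if $\tau$ precedes $\sigma$, and $-2$ otherwise. The sum is thus $g_\tau$, and
$$\Gamma=\int_0^1\langle Ph_\tau,Pg_\tau\rangle\,d\tau.\tag{9}$$

**Reduction to a pointwise bound.** For symmetric joints, $u_{1-\tau}=1-u_\tau$. Let $\mathbb E$ denote the average over $\tau\in(0,1/2)$, and set
$$h^\pm=h_\tau\pm h_{1-\tau},\qquad g^\pm=g_\tau\pm g_{1-\tau},\qquad R=1-2u_\tau\in[0,1].$$
Then (9) becomes
$$4\Gamma=\mathbb E\big[\langle Ph^-,Pg^-\rangle+\langle Ph^+,Pg^+\rangle\big].$$
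Because $\mathbb Eh^+=2s$ is affine, we may replace $2g^+$ by $2g^+-C$, where $C$ is any bounded function on the body that does not depend on $\tau$. Define
$$Z^-=h^-+g^--R(2-R),\qquad Z^+=h^+-1+2g^+-2(1-2s)R^2-C .$$
The projection $P$ is a contraction and annihilates affine functions of $s$. The inequality $4\langle f,g\rangle\le\|f+g\|^2$ therefore gives
$$16\,\Gamma\le\int\mathbb E\Big[(Z^-)^2+\tfrac12(Z^+)^2\Big]d\rho.\tag{10}$$
It remains to choose $C$ at each point so that the integrand is at most 1.

**The pointwise bound.** By symmetry of the joints, each point has either $s,u\le1/2$ or $s,u\ge1/2$. For almost every $\tau$, the substitution $(s,u,C)\mapsto(1-s,1-u,-C)$ preserves $Z^-$ and changes the sign of $Z^+$. So we may assume $s,u\le1/2$. Put
$$X=2s,\qquad Y=1-X,\qquad S=1-2u,\qquad W=S(2-S).$$
These numbers lie in $[0,1]$. Since $u-u_\tau=(R-S)/2$ and $u-u_{1-\tau}=-(R+S)/2$, substitution gives the following values.

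| | $\tau<s$ | $\tau>s$ |
|---|---|---|
| probability | $X$ | $Y$ |
| range of $R$ | $[S,1]$ | $[0,S]$ |
| $h^\pm$ | $1$ | $0$ |
| $g^-$ | $2R-R^2-S^2$ | $2R-2SR$ |
| $g^+$ | $2SR-2S$ | $R^2+S^2-2S$ |
| $Z^-$ | $1-S^2$ | $-R(2S-R)$ |
| $Z^+$, up to a common constant | $1-2Y(R-S)^2+4XS(R-S)$ | $-2X(S^2-R^2)$ |

Since $0\le R(2S-R)\le S^2$ for $R\in[0,S]$,
$$\mathbb E(Z^-)^2\le X(1-S^2)^2+YS^4 .$$

The terms $4XS(R-S)$ and $-2X(S^2-R^2)$ both lie in the interval $[-2XS^2,\,4XS(1-S)]$, whose half-length is $XW$. Choose $C$ so that $Z^+$ is the last row of the table, minus $X$, minus the midpoint of this interval. Then $|Z^+|\le Y+XW$ for $\tau<s$, and $|Z^+|\le X+XW$ for $\tau>s$. Hence
$$\mathbb E(Z^+)^2\le XY+4X^2YW+X^2W^2 .$$

Adding the two estimates, the integrand of (10) is at most $1-N/2$, where
$$N=XG_0+YG_1+Y^2(1-W^2)-4X^2YW,$$
$$G_0=S^3(4-3S)\ge0,\qquad G_1=1-S^4+4S^2(1-S)\ge0 .$$
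Drop the third term of $N$ and use $YG_1\ge XYG_1$. This gives
$$N\ge X\big[G_0+4WY^2+Y(G_1-4W)\big]\ge XY\big[4\sqrt{G_0W}+G_1-4W\big].$$
The function $\sqrt{(4-3S)(2-S)}$ is concave on $[0,1]$, so $\sqrt{G_0W}\ge S^2\big(2\sqrt2(1-S)+S\big)$. The last bracket is therefore at least
$$(1-S)\big[1-7S+(1+8\sqrt2)S^2+S^3\big].$$
This is nonnegative because $4(1+8\sqrt2)>49$. Thus $N\ge0$, and item 2 follows from (10).

### 4.3 Any number of links, arbitrary joints

**The contribution of one triple.** Keep $\mu_i$ and $u$ as above, and put $\Phi=\sum_{i<j}\mu_i\mu_j\kappa_{ij}$, so that $\delta^2\Gamma=4\iiint\Phi$. For a given triple, let
$$p=u(\sigma_2)-u(\sigma_1),\qquad q=u(\sigma_3)-u(\sigma_2),\qquad m=p+q,\qquad M=\ell_2p+\ell_1q .$$
Let $F(\tau)$ be the total $\mu$-weight of the joints between the abscissa $\tau$ and $\sigma_2$. Writing each length in (5) as an integral gives
$$\Phi=\int_{z_1}^{z_2}\ell_2F\,(M-\ell_2F)\,d\tau+\int_{z_2}^{z_3}\ell_1F\,(M-\ell_1F)\,d\tau .$$

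We may assume $\ell m>0$, since otherwise $\Phi=0$. Put $\alpha=\ell_1/\ell$, $\nu=p/m$, $\bar\alpha=1-\alpha$, $\bar\nu=1-\nu$ and $\lambda=\alpha+\nu$. We claim that
$$16\,\Phi\le\tfrac65\,\ell^3m^2\Lambda(\lambda).\tag{11}$$
Both sides are unchanged when the body is reversed. So assume $\nu\le\alpha$, that is, $\ell_2p\le\ell_1q$. In the first integral $\ell_2F\le\ell_2p\le M/2$, so the integrand is at most $\ell_1\ell_2pq$. The second integrand is at most $M^2/4$. Hence $16\Phi\le\ell^3m^2\Psi(\alpha,\nu)$, where
$$\Psi(\alpha,\nu)=16\alpha\bar\alpha\nu\bar\nu+4\bar\alpha(\alpha-\nu)^2=4\bar\alpha(\lambda^2-4\alpha\nu^2).$$

If $\lambda\ge1$, then $\bar\alpha\le\nu$, and the first expression shows $\Psi(\alpha,\nu)\le\Psi(\bar\nu,\bar\alpha)$. It therefore suffices to prove $\Psi\le\frac65\lambda$ whenever $\nu\le\alpha$. With $y=\nu/\lambda\in[0,1/2]$,
$$\frac\Psi\lambda=\frac{4\alpha\bar\alpha(1-4\alpha y^2)}{1-y}.$$
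For $\alpha\le1/3$ this increases with $y$, so it is at most $8\alpha\bar\alpha^2\le32/27<6/5$. For $\alpha\ge1/2$ it decreases with $\alpha$.

It remains to treat $\alpha=\frac25+e$ with $-\frac1{15}\le e\le\frac1{10}$. We must show
$$16\alpha^2\bar\alpha\,y^2-\tfrac65y+\tfrac25(3-10\alpha\bar\alpha)\ge0 .$$
In this range,
$$\alpha^2\bar\alpha(3-10\alpha\bar\alpha)=\tfrac{36}{625}+e^2\big(\tfrac15+3e-10e^3\big)\ge\tfrac{36}{625}.$$
The discriminant of the quadratic in $y$ is thus at most $\frac{36}{25}\big(1-\frac{128}{125}\big)<0$. This proves (11).

**Summation.** Apply Lemma 3 with $\varphi=s+u$. Since $\ell,m\le1$,
$$A=\ell_1+p\ge\ell m\lambda,\qquad B=\ell_2+q\ge\ell m(2-\lambda).$$
The Cauchy–Schwarz inequality and (7) also give
$$AB\ge\big(\sqrt{\ell_1q}+\sqrt{\ell_2p}\big)^2\ge\ell m\,\Lambda(\lambda).$$
Because $A+B\le2$, the number $\Theta$ is one of $A$, $B$, $AB$. So $\Theta\ge\ell m\Lambda(\lambda)$, and (11) yields $16\Phi\le\frac65\ell^2\Theta$. By Lemma 3,
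$$\Gamma\le\frac4{16}\cdot\frac65\cdot\frac14=\frac3{40}.$$
This completes the proof of Theorem 2. ∎

**Remark.** With uniform arms, a central link of zero length that carries a fraction $m$ of the drag gives $K_{12}=m(1-m)/8$. For $m=1/2$, the rudder alone thus gains about 45% over [5]. Moving the drag of the arms to their tips then doubles the displacement.

## 5 Comparison at finite amplitude

The equations of the paddle design are simple enough to estimate without any expansion. We take $c=4$, as in [5], and $\eta=2\xi$. This ratio matches the tables of [5]: for their diamond stroke with $a=\pi/20$ and $b=\pi/5$, formula (2) gives $4.24\cdot10^{-3}$, and they report $4.23\cdot10^{-3}$.

**Exact dynamics.** Write the three link angles as $\chi-\psi$, $\chi+\gamma$ and $\chi+\psi$, so that $\beta_1=\psi+\gamma$ and $\beta_2=\psi-\gamma$. Let $(V_1,V_2)$ be the velocity of the hinge in the frame rotated by $\chi$, and put $\zeta=\sin\psi$.

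Torque balance about the hinge says that the two tips have equal normal velocities. This gives $\dot\chi=\zeta V_1/2$, and the common normal velocity is $V_2\cos\psi+2\dot\psi$. Force balance then reads
$$
\begin{pmatrix}1+\cos^2\psi+\sin^2\gamma&-\sin\gamma\cos\gamma\\-\sin\gamma\cos\gamma&2+\cos^2\psi+\cos^2\gamma\end{pmatrix}
\begin{pmatrix}V_1\\V_2\end{pmatrix}=\begin{pmatrix}0\\-4\dot\zeta\end{pmatrix}.
$$
The determinant is $\mathcal D=(2-\zeta^2)(4-\zeta^2)+\sin^2\gamma$. In particular, turning the rudder alone does not move the swimmer.

**The diamond stroke.** Start from $\psi=-a/2$ and $\gamma=\chi=0$. Turn the rudder to $\gamma=-a/2$ and sweep $\psi$ to $a/2$. Turn the rudder to $\gamma=a/2$, sweep back, and return the rudder to $0$. This respects the bounds $a,b$ and takes time $4a/b$.

Put $\zeta_0=\sin(a/2)$. During the first sweep,
$$V_1=\frac{2\sin a}{\mathcal D}\,\dot\zeta,\qquad V_2=-\frac{4(2-\zeta^2+\zeta_0^2)}{\mathcal D}\,\dot\zeta,\qquad\frac{d\chi}{d\zeta}=\frac{\zeta\sin a}{\mathcal D}.$$
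The last expression is odd in $\zeta$. So $\chi$ returns to zero, and
$$|\chi|\le\chi_0:=\frac{\zeta_0^2\sin a}{2(2-\zeta_0^2)(4-\zeta_0^2)} .$$
The second sweep is the mirror image of the first, so the net motion is exactly a horizontal translation.

We now integrate $\dot x=V_1\cos\chi-V_2\sin\chi$ and use $\mathcal D\le8+\zeta_0^2$. Whenever the bracket below is positive, one stroke gives
$$\Delta x\ge\frac{8\zeta_0}{8+\zeta_0^2}\Big[\sin a\cos\chi_0-2(2+\zeta_0^2)\chi_0\Big].$$
The right-hand side exceeds $0.125$ for $a=\pi/6$, and $0.383$ for $a=\pi/3$. The table compares these bounds with the numerical optima of [5].

| $a$ | $b$ | $T$ | optimum reported in [5] | paddle design |
|---|---|---|---|---|
| $\pi/6$ | $2\pi/3$ | 1 | 0.0457 | $>0.125$ (one stroke) |
| $\pi/3$ | 1 | 25 | 1.088 | $>1.91$ (five strokes, then rest) |

The second bound also exceeds $1.335$, the largest displacement reported in [5] for $b=1$ and $T=25$ at any amplitude.

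## 6 Conclusion

Within RFT at fixed anisotropy, designing the drag profile multiplies the optimal small-amplitude displacement of the three-link swimmer by $1/(16\,\Gamma_{\rm unif})\approx2.91$. The unique optimizer is a scallop with tip paddles and a central rudder. Dividing the same actuation among more joints brings no further gain when the joints are symmetric, and at most 20% otherwise.

We expect $\Gamma\le1/16$ to hold for all joint arrangements, but we have not proved it. Other open questions are the optimal profile at large amplitude and the effect of hydrodynamic interactions between paddles of finite size.
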